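# Which Kernels Satisfy a Descent Lemma for Stein Variational Gradient Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the population limit, the convergence theory of Stein Variational Gradient Descent (SVGD) rests on a descent lemma, whose known proofs require a twice differentiable kernel. We ask which kernels actually satisfy it. We prove a descent lemma with a constant step size, and an $O(1/n)$ rate, for every semiconcave translation invariant kernel, including the Laplace kernel. In a broad class of radial kernels, semiconcavity is also necessary: without it, one arbitrarily small step can make the KL divergence infinite. For Matérn kernels the threshold is exactly $\nu=1/2$. In dimension $d\ge2$, the same collapse occurs for weighted convolution kernels satisfying the Stein log-Sobolev inequality, under mild regularity conditions. In dimension one, that inequality is compatible with descent, and a fixed kernel gives linear convergence in KL.

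## 1 Introduction

Sampling from a density $\pi=e^{-V}$ on $\mathbb R^d$ amounts to minimizing $\mathrm{KL}(\cdot|\pi)$ over probability measures. SVGD (Liu and Wang, 2016) does so by repeatedly moving the current distribution along a vector field built from a kernel $k$. Korba, Salim, Arbel, Luise and Gretton (2020) proved that a small constant step size decreases the objective at each iteration. Their explanation is that the Hessian of the KL, although unbounded, becomes bounded on the reproducing kernel Hilbert space (RKHS) of a smooth kernel.

Their appendix points out a tension. A linear rate would follow from their lemma and the Stein log-Sobolev inequality, but the kernels they allow appear too smooth for that inequality. This leaves open whether smoothness is needed by the algorithm or only by the proof. We therefore ask: *for which kernels is SVGD a descent method?*

Our first contribution is a descent lemma under a one-sided bound on the Hessian of the kernel. The kernel may have a cusp, and the Hessian of the KL may be unbounded on the RKHS. Our second contribution is a converse, which makes this condition necessary and sufficient in a class containing the usual nonsmooth kernels.

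| Kernel | Earlier descent lemmas | Descent holds | Descent fails |
|---|---|---|---|
| Matérn of smoothness $\nu$ | $\nu>1$ | $\nu\ge1/2$ | $\nu<1/2$ |
| $\exp(-\lvert x-y\rvert^p)$ | $p=2$ | $1\le p\le2$ | $p<1$ |

Our third contribution concerns the tension itself. In the class of weighted convolution kernels of Section 5, descent from warm starts and the Stein log-Sobolev inequality can hold together if and only if $d=1$.

Sections 2 and 3 give the background and related work. Section 4 states the descent lemma, Section 5 the converse, and Section 6 the linear rate in dimension one. Complete proofs are in Section 8.

## 2 Preliminaries

We identify absolutely continuous measures with their densities. We write $B_r$ for the centered ball of radius $r$, $Ju$ for the weak Jacobian, and $H^s$ for the Sobolev spaces. The space $C^1_b$ consists of bounded $C^1$ functions with bounded gradient. Constants $c,C>0$ may change from line to line.

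### 2.1 The KL along a transport map

Let $\mu=f\pi$, and let $\phi\in W^{1,1}_{loc}$ be injective with $\det J\phi>0$ almost everywhere. Sobolev maps are approximately differentiable almost everywhere, so Ambrosio et al. (2008, Lemma 5.5.3) applies. It gives $\phi_\#\mu=f^+\pi$, where, $\mu$-almost everywhere,
$$\log f^+\circ\phi=\log f-\log\det J\phi+V\circ\phi-V.\tag{1}$$

### 2.2 Semiconcave functions

A function $\kappa$ is *$L$-semiconcave* if $\kappa-L|\cdot|^2/2$ is concave. Let $\kappa(x)=\varphi(|x|)$ be continuous with $\varphi\le\varphi(0)$. Then
$$\varphi''\le L\text{ on }(0,\infty)\quad\Longrightarrow\quad\kappa\text{ is $L$-semiconcave},\tag{2}$$
because $\varphi(r)-Lr^2/2$ is concave and maximal at $0$, hence nonincreasing.

The Matérn profile $\varphi\propto r^\nu K_\nu(r)$, with $\varphi(0)=1$, is decreasing and solves $\varphi''=\varphi+(2\nu-1)\varphi'/r$. So $L=1$ works for $\nu\ge1/2$. For $\varphi(r)=e^{-r^p}$ with $1\le p\le2$, differentiation shows that $L=4$ works.

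## 3 Presentation of SVGD with nonsmooth kernels

### 3.1 The iteration

Let $\mathcal H_0$ be the RKHS of $k$, let $\mathcal H=\mathcal H_0^d$, and let $\mathcal Au=\operatorname{div}u-\nabla V\cdot u$ be the Stein operator. Population SVGD is the iteration $\mu_{n+1}=T_\gamma\mu_n$, where
$$T_\gamma\mu=(I+\gamma v_\mu)_\#\mu,\qquad v_\mu(x)=\int\big[\nabla_yk(x,y)-k(x,y)\nabla V(y)\big]d\mu(y).\tag{3}$$
For $\mu=f\pi$ with $f\in C_b^1$, an integration by parts gives
$$v_\mu(x)=-\int k(x,y)\nabla f(y)\,d\pi(y).\tag{4}$$
Formula (4) defines the iteration for the rougher kernels of Section 5.

### 3.2 Stein Fisher information

The Stein Fisher information is $I_{Stein}(\mu|\pi)=\|v_\mu\|_{\mathcal H}^2$. If $\nabla f\in C_c^\infty$, it equals $\iint k(x,y)\nabla f(x)\cdot\nabla f(y)\,d\pi\,d\pi$, which also makes sense for locally integrable kernels. The *Stein log-Sobolev inequality* with constant $\lambda>0$ is
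$$\mathrm{KL}(\mu|\pi)\le\frac1{2\lambda}I_{Stein}(\mu|\pi).\tag{5}$$
For the kernels of Section 4, we truncate the variational formula for $I_{Stein}$.

**Definition 1.** The Stein Fisher information at level $\tau>0$ is
$$I^\tau(\mu|\pi)=\sup\Big\{2\int\mathcal Au\,d\mu-\|u\|_{\mathcal H}^2\ :\ u\in\mathcal H\text{ Lipschitz},\ \operatorname{div}u\le\tau\Big\}.$$

It is nonnegative and nondecreasing in $\tau$. Without the constraint on the divergence, it is $I_{Stein}$.

### 3.3 Related work

Descent lemmas were proved by Liu (2017) and Korba et al. (2020). Salim et al. (2022) and Sun et al. (2023) weakened the conditions on the trajectory and on the target. Recently, Z. Liu et al. (2026) required only upper smoothness of $V$. All these results assume that $\nabla_xk(x,\cdot)$ is bounded in the RKHS, which for a translation invariant kernel means that it is $C^2$. Z. Liu et al. also derive a linear rate from (5), but for such kernels (5) cannot hold for all $\mu$ (Duncan et al., 2019, Lemma 36).

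Rough kernels have been analysed in continuous time. Duncan et al. (2019) studied the kernel $\pi(x)^{-1/2}e^{-|x-y|}\pi(y)^{-1/2}$ on the line. Carrillo et al. (2024) proved (5) in every dimension for weighted kernels of Coulomb type. Chizat et al. (2026) obtained rates on the torus for kernels with spectrum $|\xi|^{-2s}$. They recommend the smallest $s$ that keeps the discrete scheme stable, and suggest $s=(d+1)/2$, where the gradient of the kernel becomes bounded. Our results show that this is the exact threshold for descent of the population iteration on $\mathbb R^d$.

Xu and Li (2024) showed that forward Euler for the unkernelized Wasserstein gradient flow can lose regularity through a noninjective step. In our counterexamples a kernel is present, and absolute continuity itself is lost.

## 4 Non-asymptotic analysis for semiconcave kernels

We make two assumptions.

- **(A₁)** $V\in C^1$, and $V(x+z)\le V(x)+\nabla V(x)\cdot z+M|z|^2/2$ for all $x,z$.
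- **(A₂)** $k(x,y)=\kappa(x-y)$, where $\kappa$ is even, positive definite and $L$-semiconcave, with $L>0$ and $\kappa(0)=1$.

**Proposition 1.** Assume (A₁) and (A₂). Let $\mathrm{KL}(\mu|\pi)<\infty$ and $\int|\nabla V|d\mu\le R$. Set $D=dL+2R\sqrt L$, and choose
$$\gamma\le\min\Big(\frac1{4M},\frac1{80D}\Big),\qquad\tau=\frac1{16\gamma}.$$
Then
$$\mathrm{KL}(T_\gamma\mu|\pi)-\mathrm{KL}(\mu|\pi)\le-\frac\gamma2I^\tau(\mu|\pi).$$

*Idea of the proof.* The Jacobian of $v_\mu$ is a bounded matrix plus a positive semidefinite one, whose trace $U$ may be unbounded. Where $\gamma U$ is small, a trace inequality bounds the Hessian of the KL on $\mathcal H$, and a Taylor expansion applies. Where $\gamma U$ is large, the step dilates volume by a fixed factor. Each unit of mass there gains a fixed amount of entropy, which pays for the errors it causes.

**Corollary 2.** Assume (A₁), (A₂) and $K=\mathrm{KL}(\mu_0|\pi)<\infty$. Take $R=\sqrt{2M(d+2K)}$ and $\gamma,\tau$ as above. Then $\mathrm{KL}(\mu_n|\pi)$ is nonincreasing, and
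$$\frac1n\sum_{i<n}I^\tau(\mu_i|\pi)\le\frac{2K}{\gamma n}.$$
Moreover:

(a) Let $k'$ be a kernel whose space $\mathcal H'$ consists of Lipschitz fields satisfying $\|u\|_{\mathcal H}\le\|u\|_{\mathcal H'}$ and $\|\operatorname{div}u\|_\infty\le B\|u\|_{\mathcal H'}$. Its untruncated Stein Fisher information $I'$ satisfies
$$\frac1n\sum_{i<n}I'(\mu_i|\pi)\le\max\Big(1,\frac{B(B+R)}\tau\Big)\frac{2K}{\gamma n}.$$

(b) If $C_c^\infty\subset\mathcal H_0$, then $\mu_n\to\pi$ weakly.

(c) If $d=1$, $\kappa(x)=e^{-|x|}$ and $0<c\le V''\le M$, then $\mu_n\to\pi$ in total variation, and
$$\frac1n\sum_{i<n}\mathrm{TV}(\mu_i,\pi)^2=O\big(\sqrt{\log n}/n\big).$$

When $k$ is the Laplace kernel, part (a) applies to a multiple of any Gaussian kernel.

**Remark 1.** If $\kappa\in C^2$ and also $\gamma(dL-\Delta\kappa(0))\le1/8$, the region of large $U$ is empty. The proof then gives the usual inequality with $I_{Stein}$.

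In general the truncation cannot be removed. For the Laplace kernel, mix $\pi$ with a smooth bump of mass $m$ and width $\delta$. Then $\mathrm{KL}\le m(d\log(1/\delta)+C)$, whereas $I_{Stein}\ge m^2(c/\delta-C)$. With $m=\delta^{1/4}$ and $\delta\to0$, the first tends to zero and the second to infinity.

## 5 Collapse for rougher kernels

We now allow weights, and kernels that are singular on the diagonal.

- **(B₁)** $V\in C^\infty$ satisfies (A₁). The kernel is $k(x,y)=a(x)\kappa(x-y)a(y)$, where $a>0$ is smooth and $\omega=a\pi$ is bounded.
- **(B₂)** $\kappa\in L^1$ is even and smooth away from $0$, and $\hat\kappa(\xi)\ge c(1+|\xi|^2)^{-s}$ for some $s>0$.

The weight $a=1$ is allowed, since (A₁) implies that $\pi$ is bounded (Lemma 6). Assumption (B₂) holds for Matérn kernels with $2s=d+2\nu$. It holds for $e^{-|x|^p}$, $0<p<2$, with $2s=d+p$, because stable densities are positive with tails of order $|\xi|^{-d-p}$ (Blumenthal and Getoor, 1960).

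We call $k$ *radial* if $a=1$ and $\kappa$ is a continuous radial function with $\kappa(0)=1$, whose Hessian is bounded outside $B_1$.

**Proposition 3.** Assume (B₁) and (B₂), and let $\gamma,\varepsilon>0$. In each case below, there is a probability measure $\mu=f\pi$, with $f\in C_b^1$ and $f\ge1/2$, such that $T_\gamma\mu$ gives positive mass to a hyperplane. In particular, $\mathrm{KL}(T_\gamma\mu|\pi)=\infty$.

1. The kernel is radial and not semiconcave. One can take $\int|f-1|(1+|\nabla V|)d\pi\le\varepsilon$.
2. $s<(d+1)/2$. One can take $\mathrm{KL}(\mu|\pi)\le\varepsilon$.
3. $d\ge2$, and (5) holds for all density ratios with gradient in $C_c^\infty$. One can take $\|f-1\|_\infty\le\varepsilon$.

*Idea of the proof.* We perturb $\pi$ so that the first coordinate of $I+\gamma v_\mu$ is constant to high order at the origin. If this were impossible, convex separation would give a one-sided bound on a differential operator applied to $\kappa$, and each hypothesis excludes such a bound. A second, much smaller perturbation makes the coordinate exactly constant on a ball.

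Proposition 1 and case 1 together give the characterization.

**Corollary 4.** Let $k$ be radial, and assume (B₁) and (B₂). The following are equivalent.

- The function $\kappa$ is semiconcave.
- For every $R$ there is $\gamma>0$ such that $\mathrm{KL}(T_\gamma\mu|\pi)\le\mathrm{KL}(\mu|\pi)$ whenever $\mu=f\pi$, $f\in C^1_b$ and $\int|\nabla V|d\mu\le R$.

Case 2 gives the last column of the table in Section 1, with counterexamples arbitrarily close to $\pi$ in KL.

**Remark 2.** Case 3 covers the kernels of Carrillo et al. (2024) when (B₁) holds and $\kappa$ is integrable and smooth away from $0$. For these kernels, $\hat\kappa\asymp(1+|\xi|^2)^{-1}$ and $\omega$ is Gaussian. The identity $\omega\nabla f=\nabla(\omega(f-1))-(f-1)\nabla\omega$ then gives $I_{Stein}(\mu|\pi)\le C\varepsilon^2$. So the bound on $I_{Stein}$ assumed by Korba et al. (2020) would not restore descent. Our $\mu$ depends on $\gamma$, so step sizes depending on higher order norms of $\mu_0$ are not excluded.

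## 6 The one-dimensional regime

Let $d=1$ and let $F$ be the distribution function of $\pi$. Consider the weighted Brownian bridge kernel
$$k_\pi(x,y)=\frac{F(x\wedge y)-F(x)F(y)}{\pi(x)\pi(y)}.$$
Let $A=\sup\min(F,1-F)/\pi$ be the inverse Cheeger constant, which is finite for every log-concave target.

**Proposition 5.** Assume $V\in C^2$, $|V''|\le M$ and $A<\infty$. Then $k_\pi$ satisfies (5) with $\lambda=1/2$. Let $\mu_0\le\beta\pi$ with $\beta\ge2$, and let $\gamma\le[12\beta(3+A\sqrt M)^2]^{-1}$. For all $n$, we have $\mu_n\le\beta\pi$,
$$\mathrm{KL}(\mu_{n+1}|\pi)-\mathrm{KL}(\mu_n|\pi)\le-\frac\gamma2I_{Stein}(\mu_n|\pi),$$
and consequently $\mathrm{KL}(\mu_n|\pi)\le(1-\gamma/2)^n\,\mathrm{KL}(\mu_0|\pi)$.

For the logistic target $\pi(x)=1/(2\cosh^2x)$, one finds
$$k_\pi(x,y)=\tfrac12\pi(x)^{-1/2}e^{-|x-y|}\pi(y)^{-1/2}.$$
This is the kernel of Duncan et al. up to a factor, and it satisfies (B₁) and (B₂). Hence the condition $d\ge2$ in Proposition 3 is sharp.

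**Remark 3.** The velocity produced by $k_\pi$ is the one-dimensional case of the Laplacian adjusted flow of Chewi et al. (2020), who proved exponential convergence in continuous time. The new ingredient here is a maximum principle for the discrete iteration. Chizat et al. (2026) use a continuous-time one on the torus.

## 7 Conclusion

SVGD needs an upper bound on the Hessian of the kernel, but no lower bound: a step may dilate the distribution strongly, provided it does not compress it too much. This puts the Laplace kernel exactly at the limit of stability, and in dimension at least two it puts the Stein log-Sobolev inequality beyond that limit.

Our results concern the population iteration, and the converse relies on (B₁) and (B₂). A characterization for nonradial or matrix-valued kernels remains open, as do rates in KL for the Laplace kernel when $d\ge2$.

## 8 Proofs

### 8.1 Proof of Proposition 1

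The first lemma is known. It expresses the sub-Gaussianity of the score (see Altschuler and Chewi, 2023), and Z. Liu et al. (2026) use a bound of this kind for SVGD.

**Lemma 6.** Under (A₁), $\pi$ is bounded, and $\int|\nabla V|^2d\mu\le2M(d+2\mathrm{KL}(\mu|\pi))$.

*Proof.* We have $\pi(x+z)\ge\pi(x)e^{-z\cdot\nabla V(x)-M|z|^2/2}$. Integration in $z$ bounds $\pi(x)$. Integration in $x$ gives $\int e^{-z\cdot\nabla V}d\pi\le e^{M|z|^2/2}$. Averaging over $z\sim\mathcal N(0,I/(2M))$ yields $\int e^{|\nabla V|^2/(4M)}d\pi\le2^{d/2}$. The Donsker–Varadhan inequality concludes. ∎

Under (A₂), we have $|\kappa|\le1$ and $\kappa(x+z)\le\kappa(x)+\nabla\kappa(x)\cdot z+L|z|^2/2$ for almost every $x$. Minimizing in $z$ gives $|\nabla\kappa|\le2\sqrt L$.

The distribution $G=LI-\nabla^2\kappa$ is a positive semidefinite matrix-valued measure. Its trace $g=dL-\Delta\kappa$ is an even positive measure. Testing against translates of a bump shows that $g$ has uniformly bounded mass on unit balls. Thus $G*\rho$ is locally integrable for every $\rho\in L^1$, and
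$$-J(\nabla\kappa*\rho)=G*\rho-L\Big(\int\rho\Big)I.$$

One-sided Hessian bounds are a standard tool for interaction equations (Carrillo et al., 2011). The next lemma is a Schur test, in the manner of the trace inequalities of potential theory (Maz'ya and Verbitsky, 1995).

**Lemma 7.** Let $0\le\rho\in L^1$ satisfy $g*\rho\le\Lambda$, $\rho$-almost everywhere. Then every $u\in\mathcal H_0$ lies in $H^1_{loc}$, and $\int|\nabla u|^2d\rho\le\Lambda\|u\|^2_{\mathcal H_0}$.

*Proof.* For a vector field $\sigma\in C_c^\infty$,
$$\|\kappa*\operatorname{div}\sigma\|_{\mathcal H_0}^2=\int\sigma\cdot(G*\sigma)-L\Big|\int\sigma\Big|^2\le\int|\sigma|\,(g*|\sigma|).$$
The reproducing property therefore gives
$$\Big(\int u\operatorname{div}\sigma\Big)^2\le\|u\|_{\mathcal H_0}^2\int|\sigma|\,(g*|\sigma|).$$
If $\sigma$ is supported in $B_r$, the last integral is at most $g(B_{2r})\|\sigma\|_{L^2}^2$. Hence $u\in H^1_{loc}$, and by density the same bound holds for $(\int\nabla u\cdot\sigma)^2$ for all compactly supported $\sigma\in L^2$.

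Take $\sigma=h\rho$ with $h=\nabla u\,\mathbf 1\{|x|+\rho+|\nabla u|\le n\}$. Since $g$ is even and $2|h(x)||h(y)|\le|h(x)|^2+|h(y)|^2$,
$$\int|\sigma|\,(g*|\sigma|)\le\int|h|^2(g*\rho)\,d\rho\le\Lambda\int|h|^2d\rho.$$
So $\int|h|^2d\rho\le\Lambda\|u\|_{\mathcal H_0}^2$. Let $n\to\infty$. ∎

**Step 1: the transport map.** Write $v=v_\mu=-\nabla\kappa*\mu-\kappa*(\mu\nabla V)$, $\phi=I+\gamma v$ and $U=g*\mu$. The field $v$ is bounded, continuous and in $W^{1,1}_{loc}$, with
$$Jv=G*\mu+E,\qquad E(x)=-LI-\int\nabla V(y)\nabla\kappa(x-y)^\top d\mu(y).$$
The nuclear norm of $E$ is at most $D$. By mollification,
$$(\phi(x)-\phi(y))\cdot(x-y)\ge(1-\gamma D)|x-y|^2,$$
so $\phi$ is injective.

If a real matrix $Q$ has nuclear norm $\delta<1$, the moduli of its eigenvalues sum to at most $\delta$, so $\det(I+Q)\ge1-\delta$. Factoring out $I+\gamma G*\mu$ gives
$$\det J\phi\ge(1+\gamma U)(1-\gamma D)>0.\tag{6}$$
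Thus (1) applies.

**Step 2: splitting the measure.** Set $\Lambda=1/(8\gamma)$, and define
$$\mu'=\mu\mathbf 1_{\{U\le\Lambda\}},\qquad\mu''=\mu-\mu',\qquad m=\int\mu''.$$
On $\{U\le\Lambda\}$ we have $\|\gamma Jv\|_{op}\le1/2$, and the series of the logarithm gives
$$\log\det J\phi\ge\gamma\operatorname{div}v-\gamma^2\|Jv\|_{HS}^2.$$
On $\{U>\Lambda\}$, (6) gives $\log\det J\phi\ge\log(9/8)-2\gamma D$.

Put $\ell(u)=\int\operatorname{div}u\,d\mu'-\int\nabla V\cdot u\,d\mu$. By (1) and (A₁), the decrease $\Gamma=\mathrm{KL}(\mu|\pi)-\mathrm{KL}(T_\gamma\mu|\pi)$ satisfies
$$\Gamma\ge\gamma\ell(v)-\gamma^2\int\|Jv\|_{HS}^2d\mu'-\frac{M\gamma^2}2\|v\|_\infty^2+m\Big(\log\frac98-2\gamma D\Big).\tag{7}$$

**Step 3: splitting the velocity.** Lemma 7 applies to $\rho=\mu'$, so $\ell$ is bounded on $\mathcal H$. Testing on the fields $\kappa(x-\cdot)e_i$ shows that its Riesz representative is
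$$w=-\nabla\kappa*\mu'-\kappa*(\mu\nabla V).$$
Therefore
$$\ell(w)=\|w\|_{\mathcal H}^2,\qquad\int\|Jw\|_{HS}^2d\mu'\le\Lambda\|w\|_{\mathcal H}^2,\qquad\|w\|_\infty\le\|w\|_{\mathcal H}.$$

The remainder $z=v-w=-\nabla\kappa*\mu''$ satisfies $\|z\|_\infty\le2m\sqrt L$ and $Jz=G*\mu''-LmI$. Let $X=\int(g*\mu'')\,d\mu'\ge0$. The matrix $G*\mu''$ is positive semidefinite, with trace at most $\Lambda$ on $\{U\le\Lambda\}$. Hence
$$\ell(z)\ge X-Dm,\qquad\int\|Jz\|_{HS}^2d\mu'\le\Lambda X+dL^2m^2.$$

Insert these bounds in (7), using $|w+z|^2\le2|w|^2+2|z|^2$, its analogue for Jacobians, and $m\le1$:
$$\begin{aligned}\Gamma\ge{}&\gamma(1-2\gamma\Lambda-M\gamma)\|w\|_{\mathcal H}^2+\gamma(1-2\gamma\Lambda)X\\&+m\Big(\log\frac98-3\gamma D-2\gamma^2dL^2-4ML\gamma^2\Big).\end{aligned}$$
Here $2\gamma\Lambda=1/4$ and $M\gamma\le1/4$. The last bracket is at least $\log\frac98-\frac4{80}-\frac2{80^2}>\frac1{16}$. Thus
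$$\Gamma\ge\frac\gamma2\|w\|_{\mathcal H}^2+\frac m{16}.$$

**Step 4: conclusion.** For any $u$ admissible in Definition 1,
$$\begin{aligned}2\int\mathcal Au\,d\mu-\|u\|_{\mathcal H}^2&=2\langle w,u\rangle_{\mathcal H}-\|u\|_{\mathcal H}^2+2\int\operatorname{div}u\,d\mu''\\&\le\|w\|_{\mathcal H}^2+2\tau m\le\frac{2\Gamma}\gamma.\qquad∎\end{aligned}$$

### 8.2 Proof of Corollary 2

By Lemma 6 and induction, Proposition 1 applies at every step. Summing gives $\sum_nI^\tau(\mu_n|\pi)\le2K/\gamma$. In particular, $I^\tau(\mu_n|\pi)\to0$.

(a) Let $u$ be a unit vector of $\mathcal H'$ with $\int\mathcal Au\,d\mu_n=\sqrt{I'}$, and note that $\sqrt{I'}\le B+R$. Testing with $tu$, where $t=\min(\sqrt{I'},\tau/B)$, gives
$$I^\tau\ge t\sqrt{I'}\ge I'\min\Big(1,\frac\tau{B(B+R)}\Big).$$

(b) For $u\in C_c^\infty$ and small $|t|$, we have $2t\int\mathcal Au\,d\mu_n\le I^\tau(\mu_n|\pi)+t^2\|u\|_{\mathcal H}^2$. So $\int\mathcal Au\,d\mu_n\to0$. Sublevel sets of the KL are weakly compact, and every limit point $f\pi$ satisfies $\int f\operatorname{div}(\pi u)\,dx=0$. This identity extends to $u\in C_c^1$, and forces $f=1$.

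(c) Here $\|u\|_{\mathcal H}^2=\frac12\int(u^2+u'^2)$, and $L\ge1$ gives $\tau\ge5$. Place the minimum of $V$ at $0$. For $r\ge1$ and a Borel set $S\subset[-r,r]$, let
$$u(x)=\frac1{\pi(x)}\int_{-\infty}^x(\mathbf 1_S-\pi(S))\,d\pi,\qquad\text{so that}\quad\mathcal Au=\mathbf 1_S-\pi(S).$$
For $x>0$, strong convexity shows that $q=(1-F)/\pi$ satisfies $q\le\min(C,1/V')$. Since $|u|\le q$, we get $|u'|\le2$.

For $x>r$ we have $u=\pi(S)q$ and $|u'|\le1-V'q$. The identity $1-F=\pi/V'-\int_x^\infty\pi V''/V'^2$ gives $1-V'q\le M/V'^2$. The negative half-line is treated in the same way. As $|V'(x)|\ge c|x|$, we obtain $\|u\|_{\mathcal H}^2\le C_1r$ for some $C_1\ge1$.

Testing with $u\cdot(\mu_n(S)-\pi(S))/(C_1r)$ gives $(\mu_n(S)-\pi(S))^2\le C_1rI^\tau(\mu_n|\pi)$. Hence
$$\mathrm{TV}(\mu_n,\pi)=\sup_S\big(\pi(S)-\mu_n(S)\big)\le\sqrt{C_1rI^\tau(\mu_n|\pi)}+Ce^{-cr^2/2}.$$
Letting $n\to\infty$ and then $r\to\infty$ proves convergence. Squaring, averaging and taking $r$ of order $\sqrt{\log n}$ proves the rate. ∎

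### 8.3 Proof of Proposition 3

Fix an even $\rho\in C_c^\infty(B_{1/5})$ with $\hat\rho\ge0$ and $\hat\rho(0)>0$. If $f=1+h-\int h\,d\pi$, then by (4) the first component of $v_{f\pi}$ is
$$v^h=-a\,\kappa*(\omega\partial_1h).$$

**Lemma 8.** There are an integer $N$ and a constant $C$ with the following property. For every $w\in C_c^\infty$, some $h\in C_b^1$ satisfies $\kappa*(\omega\partial_1h)=w$ on $B_1$ and $\|h\|_{C^1}\le C\|w\|_{H^N}$.

*Proof.* Take $j>s+d/2+1$ and an integer $N\ge s+j$. Let $\Theta$ be the product of $\rho$ with the inverse Fourier transform of $(1+|\xi|^2)^{-j}$. It is supported in $B_{1/5}$. Since $\hat\rho$ is nonnegative and rapidly decreasing, $\hat\Theta\asymp(1+|\xi|^2)^{-j}$.

Complete $C_c^\infty(B_1)$ for the inner product $\int\sigma_1\,(\kappa*\Theta*\sigma_2)$. By (B₂), the associated norm dominates that of $H^{-s-j}$. The Riesz theorem gives a distribution $\sigma$, supported in $\bar B_1$, with
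$$\kappa*\Theta*\sigma=w\text{ on }B_1,\qquad\|\sigma\|_{H^{-s-j}}\le C\|w\|_{H^N}.$$
Then $q=\Theta*\sigma$ is supported in $B_2$, and $\|q\|_{C^1}\le C\|q\|_{H^{j-s}}\le C\|w\|_{H^N}$. Writing $x=(x_1,x')$, take $h(x)=\int_{-\infty}^{x_1}(q/\omega)(y,x')\,dy$. ∎

Set $t=1$ in case 1 and $t=\infty$ in case 3. In case 2, choose $1<t<\infty$ with $d-d/t<d+1-2s$.

**Lemma 9.** For every $\eta>0$, the vector $(\partial^\alpha v^h(0))_{1\le|\alpha|\le N}$ takes every value as $h$ ranges over the nonnegative functions in $C_c^\infty(B_1)$ with $\|h\|_{L^t}\le\eta$.

*Proof.* The range is convex. If it is not the whole space, it lies in a half-space. By the Leibniz rule and homogeneity, there is then a real polynomial $P$ of degree $m\ge1$ such that the distribution $W=P(\partial)\kappa$ satisfies
$$\langle\partial_1(\omega W),h\rangle\le C\|h\|_{L^t}\qquad\text{for }0\le h\in C_c^\infty(B_1).\tag{8}$$
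If $a=1$, then $P$ has no constant term.

For $0\le\psi\in C_c^\infty(B_{1/4})$, apply (8) to $h_\pm(x)=\int_0^{1/2}\psi(x\mp ye_1)\,dy$. These functions satisfy
$$\|h_\pm\|_{L^t}\le\|\psi\|_{L^t},\qquad\partial_1h_\pm=\pm\big(\psi-\psi(\cdot\mp e_1/2)\big).$$
The translates of $\psi$ are supported in $\{1/4\le|x|\le3/4\}$, where $W$ is bounded. Therefore $|\langle\omega W,\psi\rangle|\le C\|\psi\|_{L^t}$. After mollifying $\omega W$, a signed test function can be split into its positive and negative parts. Passing to the limit and dividing by $\omega$, we get
$$|\langle W,\psi\rangle|\le C\|\psi\|_{L^t}\qquad\text{for all }\psi\in C_c^\infty(B_{1/5}).\tag{9}$$

Take $\psi=P(\partial)[b^d\rho(b\,\cdot)]$. Since $\hat\kappa,\hat\rho\ge0$ and $\hat\rho(0)>0$, Parseval's formula and a rescaling of $b$ give
$$\int_{|\xi|\le b}|P(i\xi)|^2\hat\kappa(\xi)\,d\xi\le Cb^{m+d-d/t}\qquad(b\ge1).\tag{10}$$
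Note also that the mean of $|P(i\xi)|^2$ over the sphere $|\xi|=b$ is at least $cb^{2m}$ for large $b$. We now reach a contradiction in each case.

**Case 1.** Write $\kappa(x)=\varphi(|x|)$. By (2), it suffices to show that $\varphi''$ is bounded above near $0$. By (9), $W$ is bounded near $0$. By (8), $\partial_1W\le C$ there in the sense of distributions.

Suppose first that $m\ge2$. Here we use only the boundedness of $W$. If $d=1$, the linear differential equation $P(\partial)\kappa=W$ shows that $\kappa''$ is bounded near $0$. If $d\ge2$, then (10) and the radial symmetry of $\hat\kappa$ give
$$\int_{b\le|\xi|\le2b}|\xi|^2\hat\kappa\,d\xi\le C\qquad(b\ge1).$$
As $\kappa$ is continuous and positive definite, $\hat\kappa$ is integrable. So $\varphi$ is the uniform limit of the functions $\varphi_b(r)=c_d\int_{|\xi|\le b}\cos(r\xi_1)\hat\kappa\,d\xi$.

Let $\Psi(y)$ be the mean of $\theta_1^2\cos(y\theta_1)$ over the unit sphere. It is nonnegative on $[0,1]$, and stationary phase gives $|\Psi(y)|\le Cy^{-1/2}$. For $0<r\le1$, summing over dyadic annuli yields
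$$\varphi_b''(r)=-c_d\int_{|\xi|\le b}\Psi(r|\xi|)|\xi|^2\hat\kappa\,d\xi\le C\int_{|\xi|>1/r}(r|\xi|)^{-1/2}|\xi|^2\hat\kappa\,d\xi\le C.$$
Hence $\varphi''\le C$ on $(0,1)$.

Suppose now that $m=1$, so that $W=p\cdot\nabla\kappa$ with $p=(p_1,p')\ne0$. The bound $\partial_1W\le C$ and its reflection in $x_1$ read
$$p_1\partial_1^2\kappa\pm p'\cdot\nabla_{x'}\partial_1\kappa\le C\qquad\text{near }0.$$

- If $p_1=0$, a nonzero second order derivative of $\kappa$ is bounded near $0$, and the argument for $m=2$ applies.
- If $p_1>0$, adding the two inequalities gives $\varphi''\le C$ near $0$.
- If $p_1<0$, the even function $\varphi(|x_1|)+Cx_1^2$ is convex near $0$, so $\varphi(0)-\varphi(r)\le Cr^2$. Fatou's lemma gives $\int\xi_1^2\hat\kappa<\infty$, and $\varphi''$ is bounded.

Thus $\kappa$ is semiconcave, a contradiction.

**Case 2.** By (B₂), the left side of (10) is at least $cb^{2m+d-2s}$ for large $b$. So $m+d-2s\le d-d/t$. Since $m\ge1$, this contradicts the choice of $t$.

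**Case 3.** Apply (8) to $\chi\pm\psi$, where $|\psi|\le1$ and $\chi$ is a fixed cutoff equal to $1$ on the support of $\psi$. This shows that $\partial_1(\omega W)$ is a Radon measure near $0$. By (9) so is $W$, and hence so is $\partial_1W$. This last measure has a smooth density away from $0$.

To find its mass at $0$, test it against $\zeta(x_1)\zeta(|x'|/\delta)$, where $\zeta$ is a cutoff with small support, equal to $1$ near $0$. As $\delta\to0$, the result tends to that mass. But the result also equals
$$-\langle W,\zeta'(x_1)\zeta(|x'|/\delta)\rangle=O(\delta^{d-1}).$$
Since $d\ge2$, the mass is zero, and $\partial_1W\in L^1_{loc}$.

Let $\kappa_0$ be $\kappa$ times an even smooth cutoff equal to $1$ on $B_1$. Then $\partial_1P(\partial)\kappa_0\in L^1$. By the Riemann–Lebesgue lemma, $\xi_1P(i\xi)\hat\kappa_0(\xi)\to0$ at infinity. Choose a unit vector $\theta$ with $\theta_1\ne0$ at which the leading part of $P$ does not vanish. Then $\hat\kappa_0(\xi)=o(|\xi|^{-2})$ in a cone around $\pm\theta$.

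Let $h_b(x)=\rho(x)\cos(b\,\theta\cdot x)$. Apply (5) to $f=1+\delta(h_b-\int h_b\,d\pi)$ and let $\delta\to0$. Since $h_b$ is supported in $B_{1/5}$, we may replace $\kappa$ by $\kappa_0$, and obtain
$$\lambda\operatorname{Var}_\pi(h_b)\le c_d\int\hat\kappa_0\,|\widehat{\omega\nabla h_b}|^2d\xi.$$
The function $\hat\kappa_0$ is bounded, and for every $j$,
$$|\widehat{\omega\nabla h_b}(\xi)|\le C_jb\sum_\pm(1+|\xi\mp b\theta|)^{-j}.$$
So the right side tends to $0$ as $b\to\infty$. The variance tends to $\frac12\int\rho^2d\pi>0$, a contradiction. ∎

**End of the proof.** By Lemma 9, choose $h\ge0$ with $\|h\|_{L^t}\le\eta$ such that the smooth function
$$\Phi(x)=x_1+\gamma\big(v^h(x)-v^h(0)\big)$$
and all its derivatives of order at most $N$ vanish at $0$. Let $\chi$ be a smooth cutoff equal to $1$ on $B_1$, and set $w_\delta=\chi(\cdot/\delta)\Phi/(\gamma a)$. By Taylor's formula, the derivatives of $w_\delta$ of order at most $N$ are $O(\delta)$. Lemma 8, applied to $w_\delta$, therefore gives $h_\delta$ with $\|h_\delta\|_{C^1}\le\eta$ for small $\delta$.

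Set $f=1+h+h_\delta-\int(h+h_\delta)\,d\pi$ and $\mu=f\pi$. On $B_\delta$, the first coordinate of $x+\gamma v_\mu(x)$ equals
$$x_1+\gamma v^h(x)-\Phi(x)=\gamma v^h(0).$$
So the whole ball $B_\delta$ is sent into a hyperplane.

Finally, $\|f-1-h\|_\infty\le C\eta$, and $h\ge0$ is supported in $B_1$. For small $\eta$, this gives $f\ge1/2$, hence $\mu(B_\delta)>0$, as well as the bounds claimed in cases 1 and 3. In case 2, Jensen's inequality gives
$$\mathrm{KL}(\mu|\pi)\le\frac1{t-1}\log\int f^td\pi=O(\eta).\qquad∎$$

### 8.4 Proof of Proposition 5

Let $\mu=f\pi$ have distribution function $F_\mu$. Formula (3) gives
$$v=v_\mu=\frac{F_\mu-F}\pi,\qquad v'-V'v=f-1.$$
The RKHS of $k_\pi$ consists of the functions $u=(\psi\circ F)/\pi$ with $\psi\in H_0^1(0,1)$, and $\|u\|_{\mathcal H}^2=\int_0^1\psi'^2=\int(\mathcal Au)^2d\pi$. Hence
$$\mathcal I:=I_{Stein}(\mu|\pi)=\int(f-1)^2d\pi\ge\mathrm{KL}(\mu|\pi),$$
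which is (5). From now on assume $f\le\beta$, and put $C_0=3+A\sqrt M$.

**Pointwise bounds.** Since $|F_\mu-F|\le\beta\min(F,1-F)$, we have $|v|\le A\beta$. Suppose $p=V'(x)>0$. Then $V(x+y)-V(x)\ge py/2$ for $0\le y\le p/M$. Integrating $(\pi v)'=(f-1)\pi$ over $[x,x+p/M]$ gives
$$p|v(x)|\le pe^{-p^2/(2M)}A\beta+2\beta\le(A\sqrt M+2)\beta.$$
The case $p<0$ is symmetric. Thus $|v'|\le C_0\beta$ and $\gamma|v'|\le1/2$, so $\phi=I+\gamma v$ is a bi-Lipschitz bijection. By (1),
$$\log f^+\circ\phi\le\log f-\gamma(f-1)+\gamma^2\big(v'^2+Mv^2/2\big).\tag{11}$$

**Maximum principle.** As $\gamma\beta\le1$, the function $y\mapsto\log y-\gamma(y-1)$ increases on $(0,\beta]$. Using $\beta-1\ge\beta/2$, the right side of (11) is at most
$$\log\beta-\frac{\gamma\beta}2+\frac32\gamma^2C_0^2\beta^2\le\log\beta.$$
So $f^+\le\beta$.

**Descent.** Cheeger's inequality on the line states that $\operatorname{Var}_\pi(u)\le4A^2\int u'^2d\pi$ (Bobkov and Houdré, 1997). Let $u$ be a primitive of $v$. It grows at most linearly, while $\min(F,1-F)$ decays exponentially because $A<\infty$. Hence $\int v^2d\pi=-\int u(f-1)\,d\pi$, and the Cauchy–Schwarz inequality gives $\int v^2d\pi\le4A^2\mathcal I$.

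The function $V'v^2\pi$ and its derivative are integrable, so the derivative has integral zero. Expanding $(v'-V'v)^2$ then gives $\mathcal I=\int(v'^2+V''v^2)\,d\pi$. Consequently,
$$\int\big(v'^2+Mv^2/2\big)\,d\mu\le\beta(1+6A^2M)\mathcal I\le6\beta C_0^2\mathcal I.$$
Integrate (11) against $\mu$, using $\int(f-1)\,d\mu=\mathcal I$:
$$\mathrm{KL}(T_\gamma\mu|\pi)-\mathrm{KL}(\mu|\pi)\le-\gamma\mathcal I+6\gamma^2\beta C_0^2\mathcal I\le-\frac\gamma2\mathcal I.$$
The maximum principle allows us to iterate this inequality, and $\mathcal I\ge\mathrm{KL}(\mu|\pi)$ gives the linear rate. ∎
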